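# Spanning trees and forests with one quadratic term: A short proof of the complete description

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix two distinct edges of a simple graph, and extend the incidence vector of each spanning forest by the product of the two corresponding entries. Buchheim and Klein showed, for complete graphs, that the convex hull of these vectors is described by nonnegativity, the subtour elimination constraints, the standard linearization, and one further class of inequalities. We give a short, self-contained proof that applies to every simple graph and treats adjacent and non-adjacent edges together. It consists of running Kruskal's algorithm four times and averaging the four forests, with the slacks of the standard linearization as weights. The description for spanning trees of a connected graph follows directly, as does total dual integrality of the system for forests.

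**Keywords:** Quadratic spanning tree polytope; Binary quadratic programming; Greedy algorithm

## 1. Introduction

A product of two binary variables can be replaced by a new variable and four linear inequalities. When the original variables are subject to combinatorial constraints, this linearization usually creates fractional vertices, even if the constraints alone define an integral polytope. Buchheim and Klein [3,4] proposed to obtain stronger relaxations by determining the convex hull for one product at a time. Their main theorem does this for spanning forests and spanning trees [4, Theorems 3.6 and 3.7, Corollary 4.5]. It states that the only missing inequalities are the *quadratic subtour elimination constraints*.

The proof in [4] starts from an optimal forest and constructs a complementary dual solution. The construction depends on the sign of the quadratic coefficient, on which of the two edges lie in the forest, and on how their end vertices become connected. It is carried out for adjacent edges, and the non-adjacent case is stated to be analogous. Fischer and Fischer [6] gave another proof for spanning trees, in which an optimal dual solution of the linear problem is modified. Fischer, Fischer and McCormick extended the result to matroids, first with nested monomials [7] and then with all monomials in a given subset of the variables [8]. Walter [13] settled the corresponding question for bipartite matchings by a geometric argument. Our account of [6–8] is based on the abstracts of [7,8] and on the discussions in [4,13].

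In this paper, we prove the theorem by averaging. The slacks of the four linearization inequalities are nonnegative and sum to one, so they form a probability distribution on the four subsets of the two edges. We extend each subset greedily to a forest. A count of connected components then shows that, on average, these four forests cost no more than the given fractional point. The quadratic coefficient cancels from the comparison, so its sign plays no role. No dual solution, exchange argument or optimality criterion is needed, and we do not assume the description of the linear forest polytope. The only polyhedral fact used is that a point outside a polytope can be separated from it by a hyperplane.

The ingredients are classical. Combining the greedy algorithm [10] with summation by parts is Edmonds' method for the matroid polytope [5]. The four slacks are the linearized bound products of Sherali and Adams [11]. Fixing the two variables in all four ways is used in [4] to show that the optimization problem is tractable. Describing the convex hull of several polyhedra by averaging their right-hand sides goes back to Balas [1], Blair [2] and Jeroslow [9]; see also Vielma [12, Section 5.1]. Our contribution is to combine these ideas through Lemma 3.2, which shows that the averaged rank inequalities are sums of the constraints of [4]. No result of these papers is invoked in the proofs.

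Section 2 sets up the notation. Section 3 proves the description for forests, and Section 4 transfers it to trees. Section 5 concludes.

## 2. Preliminaries

Let $G=(V,E)$ be a simple undirected graph, not necessarily complete, and let $D=\{e_1,e_2\}$ consist of two distinct edges. We write $E[S]$ for the set of edges with both ends in $S\subseteq V$, and $x(A):=\sum_{e\in A}x_e$ for $A\subseteq E$. Spanning forests are identified with their edge sets. For a forest $F$ with incidence vector $\chi^F$, let
$$p(F):=\big(\chi^F,\ \chi^F_{e_1}\chi^F_{e_2}\big)\in\mathbb R^E\times\mathbb R .$$
The polytopes to be described are
$$P_{\rm forest}:=\operatorname{conv}\{p(F)\mid F\text{ a spanning forest}\},\qquad P_{\rm tree}:=\operatorname{conv}\{p(F)\mid F\text{ a spanning tree}\}.$$

Each point $(x,y)=p(F)$ satisfies the subtour elimination constraints and the standard linearization:
$$x(E[S])\le |S|-1\qquad\text{for all }\emptyset\ne S\subseteq V,\tag{1}$$
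$$y\le x_{e_1},\qquad y\le x_{e_2},\tag{2}$$
$$y\ge x_{e_1}+x_{e_2}-1.\tag{3}$$
The forest $F$ is a spanning tree if and only if
$$x(E)=|V|-1.\tag{4}$$

We call two disjoint sets $S_1,S_2\subseteq V$ a *linked pair* if each of $e_1,e_2$ has one end in $S_1$ and the other in $S_2$. In the *connected case*, where $e_1=\{u,v\}$ and $e_2=\{v,w\}$, the quadratic subtour elimination constraints are
$$x(E[S])+y\le |S|-1\qquad\text{for all }S\subseteq V\text{ with }u,w\in S,\ v\notin S.\tag{5}$$
In the *disconnected case*, where $e_1$ and $e_2$ have no common vertex, they are
$$x(E[S_1])+x(E[S_2])+y\le |S_1|+|S_2|-2\qquad\text{for all linked pairs }S_1,S_2.\tag{6}$$

Let $Q$ be the set of all $(x,y)\ge0$ that satisfy (1)–(3), together with (5) in the connected case and (6) in the disconnected case. Constraint (1) for the two ends of an edge $e$ gives $x_e\le1$, so $Q\subseteq[0,1]^{|E|+1}$ by (2).

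The two cases need not be kept apart. In the connected case, (5) is inequality (6) for the linked pair $S,\{v\}$. Conversely, one set of any linked pair contains $v$ and the other contains $u$ and $w$, so (6) is the sum of (1) for the former and (5) for the latter. Hence, in both cases,
$$Q=\{(x,y)\ge 0\mid (x,y)\text{ satisfies (1), (2), (3) and (6)}\}.$$

For $A\subseteq E$, let $r(A)$ be $|V|$ minus the number of connected components of $(V,A)$. Every forest with the same components as $(V,A)$ has exactly $r(A)$ edges. For $J\subseteq D$ and $A\subseteq E\setminus D$, we put
$$r_J(A):=r(A\cup J)-|J|.$$

Finally, we associate with a point $(x,y)$ one weight for each subset of $D$:
$$\lambda_\emptyset:=1-x_{e_1}-x_{e_2}+y,\qquad \lambda_{\{e_1\}}:=x_{e_1}-y,\qquad \lambda_{\{e_2\}}:=x_{e_2}-y,\qquad \lambda_D:=y.$$
These are the slacks of (3), (2) and $y\ge0$, so they are nonnegative on $Q$. By definition,
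$$\sum_{J\subseteq D}\lambda_J=1,\qquad \sum_{J\subseteq D,\ e\in J}\lambda_J=x_e\quad(e\in D),\qquad \lambda_D=y.\tag{7}$$

## 3. The complete description for spanning forests

We begin with validity, in a form that will be used again in Corollary 3.4.

**Lemma 3.1.** *If $x\ge0$ satisfies (1) and $y=\max\{0,\,x_{e_1}+x_{e_2}-1\}$, then $(x,y)\in Q$. In particular, $P_{\rm forest}\subseteq Q$.*

**Proof.** Constraint (3) is clear, and (2) follows from $0\le x\le1$. If $y=0$, then (6) is the sum of (1) for $S_1$ and for $S_2$. If $y=x_{e_1}+x_{e_2}-1$, the left-hand side of (6) is at most $x(E[S_1\cup S_2])-1\le|S_1|+|S_2|-2$. The last assertion holds because every $p(F)$ satisfies the hypothesis and $Q$ is convex. □

The reverse inclusion rests on the following count.

**Lemma 3.2.** *For all $(x,y)\in Q$ and $A\subseteq E\setminus D$,*
$$x(A)\le\sum_{J\subseteq D}\lambda_J\,r_J(A).\tag{8}$$

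**Proof.** Let $S_1,\dots,S_k$ be the vertex sets of the components of $(V,A)$. Then $A\subseteq\bigcup_iE[S_i]$ and $r(A)=\sum_i(|S_i|-1)$.

Suppose first that two of these sets, say $S_1$ and $S_2$, form a linked pair. Adding a nonempty set $J\subseteq D$ to $A$ merges these two components and no others. Thus $r_J(A)=r(A)$ for $J\ne D$, and $r_D(A)=r(A)-1$. By (7), inequality (8) becomes
$$x(A)+y\le r(A).$$
Since $x\ge0$, this follows by adding (6) for $S_1,S_2$ and (1) for $S_3,\dots,S_k$.

Otherwise, let $L:=D\cap\bigcup_iE[S_i]$, and add the edges of $J$ to $A$ one at a time. An edge in $L$ merges no components. An edge outside $L$ merges two, because $e_1$ and $e_2$ do not join the same two sets. Thus $r_J(A)=r(A)-|J\cap L|$. By (7), inequality (8) becomes
$$x(A)+x(L)\le r(A).$$
Since $x\ge0$ and $A\cap L=\emptyset$, this follows by adding (1) for $S_1,\dots,S_k$. □

**Theorem 3.3.** *Let $G$ be a simple graph with two distinct edges $e_1,e_2$. Then $P_{\rm forest}=Q$. That is, $P_{\rm forest}$ consists of all $(x,y)\in[0,1]^{|E|+1}$ satisfying*

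*(a) constraints (1), (2), (3) and (5), if $e_1$ and $e_2$ are adjacent;*

*(b) constraints (1), (2), (3) and (6), if they are not.*

**Proof.** By Lemma 3.1, it remains to show that no point $(x,y)\in Q$ can be strictly separated from $P_{\rm forest}$. So let $(c,q)\in\mathbb R^E\times\mathbb R$ be arbitrary. We find $(\bar x,\bar y)\in P_{\rm forest}$ with $c^\top\bar x+q\bar y\le c^\top x+qy$.

Let $f_1,\dots,f_m$ be the edges of negative cost in $E\setminus D$, ordered so that $c_{f_1}\le\dots\le c_{f_m}$. Put $A_i:=\{f_1,\dots,f_i\}$, and let $N$ be the set of edges of nonnegative cost in $E\setminus D$.

Each $J\subseteq D$ is a forest, as $G$ is simple. Starting from $J$, scan $f_1,\dots,f_m$ and add every edge that does not close a cycle. Call the resulting forest $F_J$. After step $i$, the current forest $J\cup(F_J\cap A_i)$ has the same components as $(V,J\cup A_i)$, because the ends of each rejected edge were already connected. Therefore
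$$|F_J\cap A_i|=r_J(A_i)\qquad(i=1,\dots,m).\tag{9}$$

Now define
$$(\bar x,\bar y):=\sum_{J\subseteq D}\lambda_J\,p(F_J)\in P_{\rm forest}.$$
Since $F_J\cap D=J$, equations (7) show that $\bar y=y$ and that $\bar x$ agrees with $x$ on $D$. By construction, $\bar x$ vanishes on $N$. By (8) and (9), $\bar x(A_i)\ge x(A_i)$ for all $i$.

Set $\mu_i:=c_{f_{i+1}}-c_{f_i}\ge0$ for $i=1,\dots,m$, reading $c_{f_{m+1}}$ as $0$. Then $c_{f_j}=-\sum_{i=j}^m\mu_i$, and hence
$$(c^\top x+qy)-(c^\top\bar x+q\bar y)=\sum_{e\in N}c_ex_e+\sum_{i=1}^m\mu_i\big(\bar x(A_i)-x(A_i)\big).\tag{10}$$
Every term on the right is nonnegative. □

This completes the proof of the main result. The case of a nonnegative quadratic coefficient, which is a separate step in [4, Proposition 3.5], is now a consequence.

**Corollary 3.4.** *If $q\ge0$, the minimum of $c^\top x+qy$ subject to $(x,y)\ge0$ and (1)–(3) is attained at an integer point.*

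**Proof.** The feasible region is a nonempty polytope. Take an optimal point and lower $y$ to $\max\{0,x_{e_1}+x_{e_2}-1\}$. The point stays feasible and optimal. By Lemma 3.1 and Theorem 3.3, it is a convex combination of the feasible integer points $p(F)$, so one of these is optimal. □

Although the proof of Theorem 3.3 does not use dual solutions, they can be read off from (10).

**Corollary 3.5.** *The system consisting of $(x,y)\ge0$, (1)–(3), and (5) in the connected case or (6) in the disconnected case, is totally dual integral.*

**Proof.** Let $(c,q)$ be integral. Let $\gamma_J$ be the objective value of $p(F_J)$, and put $\gamma:=\min_J\gamma_J$. The forests $F_J$ do not depend on $(x,y)$. Regarding the $\lambda_J$ as affine functions of $(x,y)$, we can therefore rewrite (10) as the identity
$$c^\top x+qy-\gamma=\sum_{J\subseteq D}(\gamma_J-\gamma)\lambda_J+\sum_{e\in N}c_ex_e+\sum_{i=1}^m\mu_i\Big(\sum_{J\subseteq D}\lambda_Jr_J(A_i)-x(A_i)\Big).$$
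Each $\lambda_J$ and each $x_e$ is the slack of a constraint. By the proof of Lemma 3.2, each expression in large parentheses is a sum of slacks; in the connected case, we split (6) into (1) and (5) as in Section 2. All multipliers are nonnegative integers, so they yield an integral dual solution of value $\gamma$. This solution is optimal, since some $p(F_J)$ has value $\gamma$. □

## 4. The complete description for spanning trees

The results for trees [4, Corollaries 4.4 and 4.5] follow by passing to a face, as in [4].

**Corollary 4.1.** *Let $G$ be a connected simple graph with two distinct edges $e_1,e_2$.*

*(a) The polytope $P_{\rm tree}$ consists of all $(x,y)\in[0,1]^{|E|+1}$ satisfying (1)–(4), together with (5) if $e_1,e_2$ are adjacent and (6) if they are not.*

*(b) If $q\ge0$, the minimum of $c^\top x+qy$ subject to $(x,y)\ge0$ and (1)–(4) is attained at an integer point.*

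**Proof.** Every forest has at most $|V|-1$ edges, with equality exactly for spanning trees. A convex combination of points $p(F)$ therefore satisfies (4) if and only if all forests with positive weight are spanning trees. So (a) follows from Theorem 3.3. Lowering $y$ does not affect (4), so (b) follows from (a) by the argument of Corollary 3.4. □

## 5. Conclusion

We have derived the complete descriptions of the forest and tree polytopes with one quadratic term from a count of components and the greedy algorithm. The argument is short because all four fixings of the product variables are handled by the same order of the remaining edges. The four runs can thus be averaged along a single chain $A_1\subset\dots\subset A_m$. The proof also explains the form of the quadratic subtour elimination constraints. The number $r_J(A)$ is an affine function of the incidence vector of $J$ unless $e_1$ and $e_2$ join the same two components of $(V,A)$, and only in that situation does $y$ appear in (8).
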